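\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\begin{center}
{\Large \textbf{Universal networks with coordinate weights and continuous
activations need at least $3d$ neurons for $d\geq 2$, and six suffice for $d=2$}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} Ismailov conjectured that neural networks with fewer than
$3d+1$ hidden neurons cannot uniformly approximate all continuous functions
of $d\geq 2$ variables. We study this conjecture for multilayer perceptrons
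with continuous activation functions and coordinate weights, that is, with
each neuron of the first hidden layer reading one variable. We prove that
every universal network of this type has at least $3d$ neurons in its first
three hidden layers. For this class, the conjectured lower bound is therefore
true when there are four or more hidden layers, and it can never fail by more
than one neuron. It does fail: six neurons with a smooth activation function
suffice for $d=2$. For continuous activations and arbitrary weights we obtain
the lower bound $2d$.

\bigskip

\begin{center}
{\large \textbf{Introduction}}
\end{center}

With a suitable activation function, a neural network of fixed size can
approximate every continuous function on the $d$-dimensional cube to any
accuracy. Maiorov and Pinkus \cite{Mai} derived this fact from the
Kolmogorov-Arnold Representation Theorem (KART) \cite{Kol}, and later
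constructions made the activation function computable or elementary
\cite{GI,Zhang}. How small can such a network be?

Guided by KART and by Sternfeld's theorem that its $2d+1$ terms cannot be
reduced \cite{St}, Ismailov \cite{Is0} conjectured that for $d\geq 2$ the
answer is $3d+1$ hidden neurons, whatever the depth. He also conjectured that
the minimum width with two hidden layers is $2d+1$. The networks behind these
conjectures have a smooth activation function, and the weights of their first
hidden layer are the coordinate vectors.

Recently Cheng, Wang and Wang \cite{CWW} showed that continuity matters. With
a discontinuous activation function $d+1$ neurons suffice, and no locally
integrable activation function needs fewer. For continuous activations they
ruled out three neurons when $d=2$. To our knowledge, $d+1$ has remained the
best lower bound for continuous activations in general dimension, even with
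coordinate weights.

In this paper we show that, for continuous activations and coordinate
weights, the conjectured lower bound is false, but becomes true in every
dimension $d\geq 2$ and at every depth when $3d+1$ is replaced by $3d$. The
reason is that a network with too few neurons in its first three hidden layers
satisfies exact linear identities along certain curves. The curves depend on
the network, but there are too few possible systems of them to fit a random
function.

\medskip

\noindent\textbf{Our contributions.} For $d\geq 2$, approximation in the
uniform norm and networks without skip connections, we prove the following.
\begin{itemize}
\item For $d=2$, two hidden layers of three neurons each are universal, with
coordinate weights and a smooth activation function. This disproves both
conjectures (Theorem~1).
\item With continuous activations and coordinate weights, universality requires
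at least $3d$ neurons in the first three hidden layers (Theorem~2).
\item In the same class, the bound $3d+1$ holds for networks with at least
four hidden layers, and the minimum number of neurons for $d=2$ is exactly
six (Corollaries~1 and~2).
\item With continuous activations and arbitrary weights, universality requires
at least $2d$ neurons in the first two hidden layers (Corollary~3).
\end{itemize}
For $d\geq 3$ we do not determine the exact minimum, and we do not decide the
conjecture for arbitrary weights.

\bigskip

\begin{center}
{\large \textbf{Remark 1: Six neurons for two variables}}
\end{center}

Let $\I=[0,1]$. A \textit{network} with $L$ hidden layers of widths
$n_{1},\ldots ,n_{L}$ is a function $N$ on $\I^{d}$ computed as follows. Put
$\by^{0}=\bx$ and
\begin{equation*}
y_{i}^{j}=\sigma _{ij}(\mathbf{w}^{ij}\cdot \by^{j-1}-\theta _{ij}),\qquad
i=1,\ldots ,n_{j},\quad j=1,\ldots ,L.
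\end{equation*}
Then $N(\bx)$ is an affine function of $\by^{L}$. The argument of
$\sigma_{ij}$ is the \textit{input} of the corresponding neuron. We set
$n_{j}=0$ for $j>L$. The network has \textit{coordinate weights} if each
first-layer weight $\mathbf{w}^{i1}$ is a multiple of one of the coordinate
vectors $\be^{1},\ldots ,\be^{d}$. The weights of the other layers are
unrestricted. A family of networks with given widths is \textit{universal} if
it is dense in $C(\I^{d})$.

The number of hidden neurons is $n_{1}+\cdots +n_{L}$. All our results refer to
this standard count. The figure $3d+1$ in \cite[Theorem 6]{Is0} arises from a
more generous count, in which a first-layer neuron may use a different
threshold for each second-layer neuron; see the discussion of this convention
in \cite{CWW}. In the standard count that network has widths $d(2d+1)$ and
$2d+1$. The network below has fewer than $3d+1=7$ neurons in either count.

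By \cite[Theorem 4]{Is0}, there is an infinitely differentiable function
$\sigma \colon \R\rightarrow \R$ whose translates $\sigma (\cdot -\theta )$,
$\theta \in \R$, are dense in $C(\I)$. Fix such a function.

\bigskip

\textbf{Theorem 1.} \textit{For any $f\in C(\I^{2})$ and $\varepsilon >0$ there
are real numbers $\theta _{1},\theta _{2},\theta _{3},\zeta _{1},\zeta _{2}$
such that, with}
\begin{equation*}
y_{1}=\sigma (x_{1}-\theta _{1}),\qquad y_{2}=\sigma (x_{1}-\theta _{2}),\qquad
y_{3}=\sigma (x_{2}-\theta _{3}),
\end{equation*}
\textit{we have, for all $\bx\in \I^{2}$,}
\begin{equation*}
\left\vert f(\bx)-\sigma (y_{1}+y_{3}-\zeta _{1})-\sigma (y_{2}+y_{3}-\zeta
_{1})-\sigma (y_{1}+y_{2}+y_{3}-\zeta _{2})\right\vert <\varepsilon .
\end{equation*}

\bigskip

\textbf{Proof.} Extend $f$ to $\R^{2}$ so that it is even and $2$-periodic in
each variable. If at least one of the numbers $a,b$ is an even integer, then
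\begin{equation*}
f(x_{1},x_{2})=f(x_{1},a+x_{2})+f(x_{1},b+x_{2})-f(x_{1},a+b+x_{2}).\tag{1}
\end{equation*}

Let $K$ be a natural number. Define continuous piecewise linear functions
$a,b$ on $\I$ by $a(0)=b(0)=0$ and the following rule. On $[j/K,(j+1)/K]$
their slopes are $2K$ and $0$ if $j$ is even, and $0$ and $2K$ if $j$ is odd.
At every point one of $a=a(x_{1})$ and $b=b(x_{1})$ is an even integer.
Moreover,
\begin{equation*}
|a-Kx_{1}|\leq 1,\qquad |b-Kx_{1}|\leq 1,\qquad a+b=2Kx_{1}.
\end{equation*}
Put $g_{1}(t)=f(t/K,t)$ and $g_{2}(t)=-f(t/(2K),t)$. The three terms of
\begin{equation*}
g_{1}(a+x_{2})+g_{1}(b+x_{2})+g_{2}(a+b+x_{2})\tag{2}
\end{equation*}
are obtained from those on the right of (1) by changing the first argument of
$f$ by at most $2/K$. Hence for large $K$ the function (2) differs from $f$ by
less than $\varepsilon /3$ on $\I^{2}$.

The arguments in (2) lie in $[0,C]$, where $C=2K+1$. Choose $\zeta _{1},\zeta
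_{2}$ so that $|g_{i}(Ct)-\sigma (t-\zeta _{i})|<\varepsilon /9$ on $\I$. Then
choose $\theta _{1},\theta _{2},\theta _{3}$ so that $y_{1},y_{2},y_{3}$ are
uniformly close to $a/C$, $b/C$, $x_{2}/C$. Since $\sigma $ is uniformly
continuous on bounded intervals, the error caused by this last replacement can
be made less than $\varepsilon /3$. \hfill $\square $

\bigskip

Note that every weight of this network is $0$ or $1$. Only the thresholds
depend on $f$ and $\varepsilon $.

\bigskip

\begin{center}
{\large \textbf{Remark 2: A function that is hard to approximate}}
\end{center}

We now construct the target function for the lower bound. Throughout,
$d\geq 2$, distances are measured in the maximum norm $\Vert \cdot \Vert $, and
$B(\bc,r)$ is the closed cube with center $\bc$ and radius $r$. We put
$k=4^{d}$ and $\gamma =9^{-d}$.

A \textit{flow} is a pair $(\bh,\ba)$, where $\ba\in \R^{d}$ is nonzero and
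$\bh(\bx)=(h_{1}(x_{1}),\ldots ,h_{d}(x_{d}))$ with each $h_{q}$ continuous and
strictly monotone on $\I$. The \textit{trajectory} of $\bx\in \I^{d}$ is
\begin{equation*}
\bx(t)=\bh^{-1}(\bh(\bx)+t\ba).
\end{equation*}
It is continuous, and its domain is a compact interval at whose ends it lies on
the boundary of $\I^{d}$.

Let $Q\subset \I^{d}$ be a cube of side $\ell $. A \textit{configuration} in
$Q$, for a given flow, consists of points $\bx^{1},\ldots ,\bx^{l}$ with
$1\leq l\leq k$, signs $\omega _{1},\ldots ,\omega _{l}\in \{-1,1\}$ and a real
number $T$ such that

\smallskip

(C1) all the points $\bx^{i}(t)$ are defined and lie in $Q$ for $t$ between $0$
and $T$;

(C2) each of the points $\bx^{2},\ldots ,\bx^{l}$ and $\bx^{1}(T),\ldots
,\bx^{l}(T)$ is at distance at least $\gamma \ell $ from $\bx^{1}$.

\smallskip

\noindent We say that a function $F$ \textit{has a relation} in $Q$ if, for
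some configuration in $Q$,
\begin{equation*}
\sum_{i=1}^{l}\omega _{i}F(\bx^{i}(t))=0\quad \text{for all $t$ between $0$ and
$T$.}\tag{3}
\end{equation*}

\bigskip

\textbf{Lemma 1.} \textit{There exist a natural number $m$, a Lipschitz
function $f$ on $\I^{d}$ and $\varepsilon \in (0,1/2)$ with the following
properties, where $\mathcal{Q}$ is the subdivision of $\I^{d}$ into $m^{d}$
closed cubes of side $1/m$.}

(a) \textit{If $\bc$ is the center of a cube of $\mathcal{Q}$, then
$f(\bc)\geq 2$, and $f\leq 1$ on the boundary of $B(\bc,1/(4m))$.}

(b) \textit{For each $q$ and all $\alpha \neq \beta $ in $\I$, the sections
$f|_{x_{q}=\alpha }$ and $f|_{x_{q}=\beta }$ are different functions of the
remaining variables.}

(c) \textit{If $\sup |F-f|<\varepsilon $, then there is no flow for which $F$
has a relation in every cube of $\mathcal{Q}$.}

\bigskip

\textbf{Proof.} We choose $f$ at random and count sign patterns, in the manner
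of Warren \cite{War}. Put
\begin{equation*}
\kappa =\frac{1}{k2^{d+1}},\qquad \varepsilon =\frac{\kappa }{16k},
\end{equation*}
and fix an integer $\Lambda \geq 16k(d+8)/\kappa $. Let $m$ be large, $M=m^{2}$
and $K=\Lambda M$. All implied constants below depend only on $d$.

For each \textit{node} $\xi \in \{0,1/M,\ldots ,1\}^{d}$ let
\begin{equation*}
\phi _{\xi }(\bx)=\prod_{q=1}^{d}\max (0,1-M|x_{q}-\xi _{q}|).
\end{equation*}
These functions have Lipschitz constant at most $dM$ and sum to $1$ on
$\I^{d}$. At most $2^{d}$ of them are nonzero at any point. Let $\delta (\bx)$
be the distance from $\bx$ to the set of centers of the cubes of
$\mathcal{Q}$, and put
\begin{equation*}
f(\bx)=\max (0,2-8m\delta (\bx))+\sum_{\xi }X_{\xi }\phi _{\xi }(\bx),\tag{4}
\end{equation*}
where the $X_{\xi }$ are independent and uniformly distributed on $\I$. Then
$f$ has Lipschitz constant at most $(d+8)M$ and satisfies (a).

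Property (b) holds almost surely. Indeed, consider the three lines parallel to
$\be^{q}$ on which all other coordinates equal $0$, $1/m$ and $2/m$,
respectively. The first term of (4) vanishes on them. The three restrictions of
$f$ together parametrize a polygonal curve in $\R^{3}$ with independent uniform
vertices. Almost surely any four of these vertices are affinely independent,
and then the parametrization is one-to-one.

We turn to (c). Take a flow and one configuration for this flow in each cube of
$\mathcal{Q}$. Let $[\bx]$ denote the result of rounding each coordinate of
$\bx$ down to a multiple of $1/K$. Each of the configurations, at each time $t$
between $0$ and its $T$, gives a linear functional
\begin{equation*}
\mu (g)=\sum_{i}\omega _{i}\,g([\bx^{i}(t)]).
\end{equation*}
Call the finite set of all these functionals a \textit{trace}. The collection of
possible traces does not depend on $f$. If $\sup |F-f|<\varepsilon $ and $F$
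satisfies (3) for each of the configurations, then
\begin{equation*}
|\mu (f)|\leq k\varepsilon +k(d+8)/\Lambda \leq \kappa /8\quad \text{for all
$\mu $ in the trace.}\tag{5}
\end{equation*}
It suffices to show that, with positive probability, (5) holds for no trace.

\smallskip

\textit{Step 1. There are at most $\exp (O(m^{d}\log m))$ traces.} First specify
the set of $q$ with $a_{q}\neq 0$ and, for each cube, the number $l$, the signs
and the points $[\bx^{i}]$. This can be done in $\exp (O(m^{d}\log m))$ ways.
Coordinates with $a_{q}=0$ do not move. If $a_{q}\neq 0$, the $q$-th coordinate
of $\bx^{i}(t)$ equals $j/K$ at the time
\begin{equation*}
\frac{h_{q}(j/K)}{a_{q}}-\frac{h_{q}(x_{q}^{i})}{a_{q}},\qquad j=0,\ldots
,K.\tag{6}
\end{equation*}
By monotonicity, the position of $t$ relative to the numbers (6) determines all
the points $[\bx^{i}(t)]$. Hence the trace is determined once we know, for each
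cube, how the numbers (6), $0$ and $T$ are ordered, ties included.

Regard the quotients $h_{q}(j/K)/a_{q}$ and $h_{q}(x_{q}^{i})/a_{q}$ and the
numbers $T$ as unknowns. The quotients of the first kind are common to all
cubes. The number of unknowns is therefore at most
\begin{equation*}
D=d(K+1)+(kd+1)m^{d}=O(m^{d}),
\end{equation*}
where we used $d\geq 2$. The orderings are given by the signs of $H=m^{O(1)}$
linear functions of the unknowns. Now $H$ affine functions on $\R^{D}$ have at
most $(2H+1)^{D}$ sign vectors. This follows by induction from the recurrence
$S(H,D)\leq S(H-1,D)+2S(H-1,D-1)$ for their maximal number, and it proves the
claim.

\smallskip

\textit{Step 2. For every trace there are at least $\kappa m^{d}(\gamma m-2)$
nodes $\xi $ such that $|\mu (\phi _{\xi })|\geq \kappa /2$ for some $\mu $ in
the trace.} Consider the configuration in one cube $Q$. For a natural number $j$
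put
\begin{equation*}
\chi _{j}=\sum_{\Vert \xi -\bx^{1}\Vert \leq j/M}\phi _{\xi },\qquad
G_{j}(t)=\sum_{i}\omega _{i}\chi _{j}(\bx^{i}(t)).
\end{equation*}
We have $\chi _{j}(\bx)=1$ if $M\Vert \bx-\bx^{1}\Vert \leq j-1$, and
$\chi_{j}(\bx)=0$ if $M\Vert \bx-\bx^{1}\Vert \geq j+1$. Let
$1\leq j\leq \gamma m-1$. By (C2), $G_{j}(0)=\pm 1$ and $G_{j}(T)=0$. Thus
$|G_{j}(t)|=1/2$ at some intermediate time $t$.

At any point, at most one of the $k+1$ functions $\chi _{j},\chi _{j+2},\ldots
,\chi _{j+2k}$ has a noninteger value. Since there are at most $k$ points
$\bx^{i}(t)$, the number $G_{j^{\prime }}(t)$ is an integer for some
$j<j^{\prime }\leq j+2k$. Hence $|G_{j^{\prime }}(t)-G_{j}(t)|\geq 1/2$. At most
$k2^{d}$ nodes contribute to this difference, so one of them satisfies
\begin{equation*}
j<M\Vert \xi -\bx^{1}\Vert \leq j+2k,\qquad \Big\vert \sum_{i}\omega _{i}\phi
_{\xi }(\bx^{i}(t))\Big\vert \geq \kappa .
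\end{equation*}
This node lies in $Q$, because $\phi _{\xi }$ is nonzero at a point of $Q$ and
the vertices of $Q$ are nodes. Rounding the points changes the last sum by at
most $kd/\Lambda \leq \kappa /2$.

Taking $j=1,1+2k,1+4k,\ldots $, we obtain at least $(\gamma m-2)/(2k)$ distinct
suitable nodes in $Q$. A node belongs to at most $2^{d}$ cubes, and the claim
follows.

\smallskip

\textit{Step 3. The probability of (5).} Fix a trace. Select successively nodes
$\xi _{1},\ldots ,\xi _{R}$ and functionals $\mu _{1},\ldots ,\mu _{R}$ of the
trace so that
\begin{equation*}
|\mu _{j}(\phi _{\xi _{j}})|\geq \kappa /2,\qquad \mu _{i}(\phi _{\xi
_{j}})=0\quad \text{for }i<j.
\end{equation*}
Each selected functional excludes at most $k2^{d}=1/(2\kappa )$ nodes. By Step 2
we can therefore reach $R\geq 2\kappa ^{2}m^{d}(\gamma m-2)$.

The numbers $\mu _{i}(f)$, $i<j$, do not depend on $X_{\xi _{j}}$. Given all the
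other variables, the inequality $|\mu _{j}(f)|\leq \kappa /8$ confines
$X_{\xi _{j}}$ to an interval of length at most $1/2$. By induction on $j$, the
probability of (5) is at most $2^{-R}$. Since $R$ is at least a constant
multiple of $m^{d+1}$, Step 1 shows that the sum of these probabilities over all
traces is less than $1$ for large $m$. \hfill $\square $

\bigskip

\begin{center}
{\large \textbf{Remark 3: The first three hidden layers}}
\end{center}

The following theorem is our main result. In it the activation functions may
differ from neuron to neuron and may be chosen after $f$. There is no
restriction on the depth or on the widths $n_{4},n_{5},\ldots $

\bigskip

\textbf{Theorem 2.} \textit{Let $d\geq 2$. There exist a Lipschitz function $f$
on $\I^{d}$ and a number $\varepsilon _{0}>0$ such that}
\begin{equation*}
\max_{\bx\in \I^{d}}|f(\bx)-N(\bx)|\geq \varepsilon _{0}
\end{equation*}
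\textit{for every network $N$ with coordinate weights, continuous activation
functions and $n_{1}+n_{2}+n_{3}<3d$.}

\bigskip

We need two further lemmas. The first uses the classical homotopy from the proof
of invariance of domain (see \cite[Section 4]{Dei}).

\bigskip

\textbf{Lemma 2.} \textit{Let $B=B(\bc,r)$, and let $\Phi \colon B\rightarrow
\R^{d}$ be a continuous map such that $\Phi (\bx)\neq \Phi (\bx^{\prime })$
whenever $\Vert \bx-\bx^{\prime }\Vert =r$. Then for each $q$ there is $\lambda
>0$ such that}
\begin{equation*}
\Phi (\bc)+\lambda \be^{q}\in \Phi (\partial B)\quad \text{\textit{and}}\quad
\Phi (\bc)+t\be^{q}\in \Phi (B)\quad \text{\textit{for }}0\leq t\leq \lambda .
\end{equation*}

\bigskip

\textbf{Proof.} We may take $\bc=\mathbf{0}$. The maps
\begin{equation*}
\bx\mapsto \Phi \Big(\frac{\bx}{1+\tau }\Big)-\Phi \Big(\frac{-\tau \bx}{1+\tau
}\Big),\qquad 0\leq \tau \leq 1,
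\end{equation*}
do not vanish on $\partial B$, and they join $\Phi -\Phi (\mathbf{0})$ to an odd
map. By Borsuk's theorem, an odd continuous map $B\rightarrow \R^{d}$ without
zeros on $\partial B$ has odd Brouwer degree at the origin. Hence $\Phi $ has
nonzero degree at $\Phi (\mathbf{0})$. It follows that the component of
$\R^{d}\setminus \Phi (\partial B)$ containing $\Phi (\mathbf{0})$ lies in the
bounded set $\Phi (B)$. The ray $\Phi (\mathbf{0})+t\be^{q}$, $t\geq 0$, must
leave this component, and we let $\lambda $ be the first time it does so.
\hfill $\square $

\bigskip

\textbf{Lemma 3.} \textit{Let $(\bh,\bb)$ be a flow and $Q\subset \I^{d}$ a cube.
There are a cube $Q^{\prime }\subset Q$, whose side is one third of that of
$Q$, and a real number $\lambda $ such that}
\begin{equation*}
\bh(Q^{\prime })+\lambda \bb\subset \bh(Q\setminus \operatorname{int}Q^{\prime
}).
\end{equation*}

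\bigskip

\textbf{Proof.} Divide the $q$-th side of $Q$ into three consecutive equal
intervals $I_{q1},I_{q2},I_{q3}$. Among the pairs $(q,j)$ with $b_{q}\neq 0$, let
$(q_{0},j_{0})$ minimize the length of $h_{q}(I_{qj})$ divided by $|b_{q}|$, and
let $|\lambda |$ be this minimum. Choose the sign of $\lambda $ so that adding
$\lambda b_{q_{0}}$ moves $h_{q_{0}}(I_{q_{0}j_{0}})$ towards the image of an
adjacent third. The interval is moved by its own length, so by minimality it
lands inside that image. For $q\neq q_{0}$, minimality shows that
$h_{q}(I_{q2})+\lambda b_{q}$ stays inside the image of the $q$-th side. Take
for $Q^{\prime }$ the cube with sides $I_{q_{0}j_{0}}$ and $I_{q2}$,
$q\neq q_{0}$. \hfill $\square $

\bigskip

\textbf{Proof of Theorem 2.} Take $m$, $f$ and $\varepsilon $ from Lemma 1. Choose
an integer $P\geq 2$ such that $|f(\bx)-f(\bx^{\prime })|\leq \varepsilon /2$
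whenever $\Vert \bx-\bx^{\prime }\Vert \leq 1/P$. By Lemma 1(b) and compactness,
there is $\varepsilon _{0}\in (0,\varepsilon /2]$ such that the sections
$f|_{x_{q}=\alpha }$ and $f|_{x_{q}=\beta }$ are at uniform distance at least
$2\varepsilon _{0}$ whenever $|\alpha -\beta |\geq 1/P$. Suppose that a network
$N$ as in the theorem satisfies $\max |f-N|<\varepsilon _{0}$. Then the
corresponding sections of $N$ are different. In particular, every variable is
read by some first-layer neuron.

Let $S$ be the set of indices $q$ such that $x_{q}$ is read by exactly one
neuron, and let $s=|S|$. Then $n_{1}\geq 2d-s$, and hence
\begin{equation*}
n_{2}+n_{3}\leq d+s-1.\tag{7}
\end{equation*}

For $q\in S$ let $h_{q}(x_{q})$ be the output of the neuron that reads $x_{q}$.
The difference $h_{q}(\beta )-h_{q}(\alpha )$ does not vanish on the connected
set $\{(\alpha ,\beta )\in \I^{2}:\beta -\alpha \geq 1/P\}$. Therefore the values
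$h_{q}(j/P)$, $j=0,\ldots ,P$, are strictly monotone. Replace each $h_{q}$,
$q\in S$, by the piecewise linear interpolant of these values. By the
intermediate value theorem, the value of the new network at $\bx$ is the value
of the old one at a point within distance $1/P$ of $\bx$. Thus we may assume
that these $h_{q}$ are strictly monotone and that $\max |f-N|<\varepsilon $.

Put $h_{q}(x_{q})=x_{q}$ for $q\notin S$. This defines $\bh$. We shall find
$\ba$ such that, for the flow $(\bh,\ba)$, the network has a relation in every
cube $Q\in \mathcal{Q}$. This will contradict Lemma 1(c).

Let $\bu(\bx)$ be the vector of inputs of the second hidden layer. If $L=1$, let
$\bu$ be the single number $N(\bx)$. In both cases $N$ is a function of $\bu$,
and
\begin{equation*}
\bu(\bx)=A\bh(\bx)+\sum_{q\notin S}\boldsymbol{\psi }_{q}(x_{q})+\text{const},
\tag{8}
\end{equation*}
where the $\boldsymbol{\psi }_{q}$ are continuous and the columns of the matrix
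$A$ with indices outside $S$ are zero. In particular, if $\ba$ is supported on
$S$, then
\begin{equation*}
\bu(\bx(t))=\bu(\bx)+tA\ba.\tag{9}
\end{equation*}

Put $r=1/(4m)$. The first two of the four cases below rest on the following
claim.

\smallskip

\textit{Claim. Let $\Phi \colon \I^{d}\rightarrow \R^{d}$ be continuous. Suppose
that $N$ is a function of the first $d-1$ components of $\Phi $, and that
$\Phi (\bx)=\Phi (\bx^{\prime })$ implies $N(\bx(t))=N(\bx^{\prime }(t))$ as long
as both trajectories are defined. Then $N$ has a relation in every
$Q\in \mathcal{Q}$.}

\smallskip

To prove the claim, write $Q=B(\bc,2r)$ and $B=B(\bc,r)$. By Lemma 1(a),
$N(\bc)>3/2$ and $N<3/2$ on $\partial B$. So no point of $\partial B$ has the same
first $d-1$ components of $\Phi $ as $\bc$. By Lemma 2 with $q=d$, there must be
$\bx,\bx^{\prime }\in B$ with $\Vert \bx-\bx^{\prime }\Vert =r$ and
$\Phi (\bx)=\Phi (\bx^{\prime })$. Let $T>0$ be the first time at which one of
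their trajectories, say that of $\bx$, is at distance $r/2$ from its starting
point. Up to this time both trajectories lie in $Q$. The points $\bx^{\prime }$,
$\bx(T)$ and $\bx^{\prime }(T)$ are at distance at least $r/2\geq \gamma /m$ from
$\bx$. Hence $\bx^{1}=\bx$ and $\bx^{2}=\bx^{\prime }$, taken with opposite signs,
give a relation.

\smallskip

\textit{Case 1: $L=1$ or $n_{2}<d$.} Here $\bu$ has at most $d-1$ components.
Take $\ba=\be^{1}$ and $\Phi (\bx)=(\bu(\bx),0,\ldots ,0,x_{1})$, with as many
zeros as are needed to obtain $d$ components. If $\Phi (\bx)=\Phi (\bx^{\prime
})$, then the first coordinates of the two trajectories remain equal, and the
other coordinates do not move. By (8), $\bu$ is a sum of functions of one
variable, so $\bu(\bx(t))=\bu(\bx^{\prime }(t))$. The claim applies.

\smallskip

\textit{Case 2: $L\geq 3$ and $n_{2}\geq d$.} By (7), $s\geq 2$. Choose a nonzero
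$\ba$ supported on $S$ such that $(A\ba)_{p}=0$ for $p=1,\ldots ,s-1$. The vector
of inputs of the third hidden layer has the form
\begin{equation*}
\bv(\bx)=\sum_{p=1}^{n_{2}}\mathbf{g}_{p}(u_{p}(\bx))
\end{equation*}
with continuous $\mathbf{g}_{p}\colon \R\rightarrow \R^{n_{3}}$. Put
\begin{equation*}
\Phi =(\bv,0,\ldots ,0,u_{s},\ldots ,u_{n_{2}}).
\end{equation*}
By (7) we can arrange that $\Phi $ has exactly $d$ components. Since
$s\leq d\leq n_{2}$, the last component is $u_{n_{2}}$, while $N$ is a function
of $\bv$ alone. By (9),
\begin{equation*}
\bv(\bx(t))=\bv(\bx)+\sum_{p=s}^{n_{2}}\Big(\mathbf{g}_{p}\big(u_{p}(\bx)
+t(A\ba)_{p}\big)-\mathbf{g}_{p}\big(u_{p}(\bx)\big)\Big).
\end{equation*}
The right-hand side depends only on $t$ and $\Phi (\bx)$. The claim applies.

\smallskip

In the remaining cases $L=2$, so that $N=\sum_{p=1}^{n_{2}}g_{p}(u_{p})$ for some
univariate functions $g_{p}$.

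\smallskip

\textit{Case 3: $L=2$ and $s\geq 2$.} Write $n=n_{2}$. By (7), $n\leq 2d-1$. For
each $p=1,\ldots ,n$ choose a nonzero $\bb^{p}$ supported on $S$ with
$(A\bb^{p})_{p}=0$. Given $Q\in \mathcal{Q}$, apply Lemma 3 repeatedly to obtain
cubes $Q=Q_{0}\supset Q_{1}\supset \cdots \supset Q_{n}$ and numbers
$\lambda_{p}$ with
\begin{equation*}
\bh(Q_{p})+\lambda _{p}\bb^{p}\subset \bh(Q_{p-1}\setminus \operatorname{int}
Q_{p}).
\end{equation*}
For $\bx\in Q_{n}$ and $E\subset \{1,\ldots ,n\}$ put
\begin{equation*}
\bx_{E}=\bh^{-1}\Big(\bh(\bx)+\sum_{p\in E}\lambda _{p}\bb^{p}\Big).
\end{equation*}
Add the terms of the sum in decreasing order of $p$. We see that if $E$ is
nonempty and $p$ is its least element, then $\bx_{E}$ is defined and lies in
$Q_{p-1}\setminus \operatorname{int}Q_{p}$. In particular it lies in
$Q\setminus \operatorname{int}Q_{n}$.

By (8), $u_{p}(\bx_{E})$ does not change when $p$ is added to $E$ or removed from
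it. Consequently
\begin{equation*}
\sum_{E}(-1)^{|E|}N(\bx_{E})=0\qquad \text{for all }\bx\in Q_{n}.
\end{equation*}
Take $\ba=\be^{1}$, and let $\bx=\bx_{\emptyset }$ follow its trajectory from the
center of $Q_{n}$ to the boundary of $Q_{n}$. Then each $\bx_{E}$ follows its own
trajectory. There are $2^{n}\leq k$ points, and the radius of $Q_{n}$ is
$3^{-n}/(2m)\geq \gamma /m$. We have obtained a relation in $Q$, in which
$\bx^{1}$ is the center of $Q_{n}$.

\smallskip

\textit{Case 4: $L=2$, $n_{2}\geq d$ and $s\leq 1$.} By (7), $s=1$ and $n_{2}=d$.
We may assume that $S=\{1\}$, and we take $\ba=\be^{1}$. Given $Q\in \mathcal{Q}$,
divide its first side into two equal halves, and select a half whose image
under $h_{1}$ is not longer than that of the other. Let $Q^{\prime }=B(\bc,r)\subset
Q$ be a cube having this half as its first side. The shorter image can be
translated into the longer one. Hence there is $T$ such that all trajectories
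starting in $Q^{\prime }$ stay in $Q$ between times $0$ and $T$, and lie outside
$\operatorname{int}Q^{\prime }$ at time $T$.

Put $\rho =r/5\geq \gamma /m$. Every point of $B(\bc,4\rho )$ is at distance at
least $\rho $ from the complement of $\operatorname{int}Q^{\prime }$. It therefore
suffices to find at most four points of $B(\bc,4\rho )$ that satisfy (3) with
suitable signs, one of them being at distance at least $\rho $ from the others.

If two points of $B(\bc,4\rho )$ at distance at least $\rho $ have the same value
of $\bu$, they will do, by (9). Otherwise Lemma 2 applies to $\bu$ on every cube
of radius at least $\rho $ contained in $B(\bc,4\rho )$. On $B(\bc,3\rho )$ it gives
a point $\bc^{\prime }$ with
\begin{equation*}
\Vert \bc^{\prime }-\bc\Vert =3\rho ,\qquad \bu(\bc^{\prime })=\bu(\bc)+\lambda
\be^{1}.
\end{equation*}
Apply it also on $B(\bc,\rho )$ and $B(\bc^{\prime },\rho )$ with $q=2$, and let
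$\lambda ^{\prime }$ be the smaller of the two numbers it provides. We get
$\bz\in B(\bc,\rho )$ and $\bz^{\prime }\in B(\bc^{\prime },\rho )$ with
\begin{equation*}
\bu(\bz)=\bu(\bc)+\lambda ^{\prime }\be^{2},\qquad \bu(\bz^{\prime })=\bu(\bc^{\prime
})+\lambda ^{\prime }\be^{2},
\end{equation*}
and at least one of $\bz,\bz^{\prime }$ lies on the boundary of its cube. That
point is at distance at least $\rho $ from the other three of the points
$\bc,\bc^{\prime },\bz,\bz^{\prime }$.

The images of the four points under $\bu$ are the vertices of a rectangle with
sides parallel to $\be^{1}$ and $\be^{2}$. By (9) the flow translates this
rectangle. Since $N=\sum_{p}g_{p}(u_{p})$, we obtain
\begin{equation*}
N(\bz(t))-N(\bc(t))-N(\bz^{\prime }(t))+N(\bc^{\prime }(t))=0
\end{equation*}
for all $t$ between $0$ and $T$. This is the required relation.

\smallskip

The four cases cover all possibilities, and in each of them the flow does not
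depend on $Q$. This contradicts Lemma 1(c). \hfill $\square $

\bigskip

Note that the number $3d$ in Theorem 2 cannot be increased for any $d$. Indeed,
one may put three identity layers of width $d$ in front of any universal
network of fixed size.

\bigskip

\begin{center}
{\large \textbf{Remark 4: Consequences for the number of neurons}}
\end{center}

Every hidden layer contains at least one neuron, so Theorem 2 gives the
following corrected form of the conjectured lower bound.

\bigskip

\textbf{Corollary 1.} \textit{Let $d\geq 2$. A universal family of networks with
coordinate weights and continuous activation functions has at least $3d$ hidden
neurons. If it has four or more hidden layers, then it has at least $3d+1$
hidden neurons.}

\bigskip

Combining this with Theorem 1, we obtain exact values in the plane.

\bigskip

\textbf{Corollary 2.} \textit{For $d=2$, coordinate weights and continuous
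activation functions, the minimum number of hidden neurons in a universal family
is $6$. In the same class, the minimum of the width $\max (n_{1},n_{2})$ over
universal families with two hidden layers is $3$.}

\bigskip

A network with arbitrary weights becomes a network with coordinate weights when
a layer of $d$ identity neurons is put in front of it. Applying Theorem 2 to the
enlarged network, we get our last result.

\bigskip

\textbf{Corollary 3.} \textit{Let $d\geq 2$. A universal family of networks with
arbitrary weights and continuous activation functions satisfies
$n_{1}+n_{2}\geq 2d$.}

\bigskip

\textbf{Comparison with related results.} The bound $n_{1}\geq d$ holds for all
activation functions, because a narrower first layer makes the network constant
in some direction (see \cite{Cai,MMY}). Cheng, Wang and Wang \cite{CWW} combined
it with the non-universality of a single hidden layer of fixed width to obtain
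the bound $d+1$. They showed that continuous activations cannot attain this
bound when $d=2$. Corollary 3 extends that conclusion to every $d\geq 2$. Table 1
collects these bounds.

Two ingredients of our proof have well-known predecessors. Hanin and Sellke
\cite{HS} and Johnson \cite{Joh} used targets with a bounded level set to exclude
width $d$ for ReLU and for activations approximable by injective functions. Here
such level sets serve a different purpose: they force two distant points to
have the same value of $\Phi $. The alternating sums in Cases 3 and 4 are
instances of the closed paths, or cycles, of the theory of ridge functions (see
\cite{Is}). Since the first layer may depend on the target, one such identity
need not give a contradiction. Lemma 1 shows that a single first layer cannot
accommodate identities in all the cubes of $\mathcal{Q}$ at once.

\begin{table}[ht]
\caption{Minimum number of hidden neurons for universality in $C(\I^{d})$,
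$d\geq 2$}
\begin{center}
\begin{tabular}{llll}
\textbf{Activation} & \textbf{Weights} & \textbf{Minimum} & \textbf{Reference}\\
\hline
Locally integrable & arbitrary & $=d+1$ & \cite{CWW}\\
Continuous, $d=2$ & arbitrary & $\geq 4$ & \cite{CWW}\\
Smooth & coordinate & $\leq (d+1)(2d+1)$ & \cite{Is0}\\
\hline
Continuous & coordinate & $\geq 3d$ & Corollary 1\\
Continuous, $L\geq 4$ & coordinate & $\geq 3d+1$ & Corollary 1\\
Continuous, $d=2$ & coordinate & $=6$ & Corollary 2\\
Continuous & arbitrary & $\geq 2d$ & Corollary 3\\
\hline
\end{tabular}
\end{center}
\noindent\textit{Note:} The minimum is taken over all activation functions of
the stated class, and neurons are counted in the standard way.
\end{table}

\bigskip

\begin{center}
{\large \textbf{Conclusion}}
\end{center}

For networks with continuous activations and coordinate weights, the lower bound
suggested by KART is correct to within one neuron. At least $3d$ hidden neurons
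are needed for every $d\geq 2$, and this number is attained for $d=2$. Any further
exception to the bound $3d+1$ in this class must have exactly $3d$ neurons,
arranged in two or three hidden layers.

Two questions are left open. The first is whether such an exception exists for
some $d\geq 3$. The second is whether the bound $3d$ survives when the first
layer has arbitrary weights. Our proof uses the fact that a variable read by
only one neuron can be moved so that the inputs of the second layer change
linearly. A first layer with $d+1$ or more weights in general position offers
no such variable.

\medskip

\noindent\textbf{Practical relevance.} The lower bounds apply to ReLU, to
sigmoidal functions and to trainable continuous activations. They show that a
shortage of neurons in the first layers cannot be repaired by enlarging the
later ones. They are, however, worst-case statements: the function in Theorem 2
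oscillates rapidly, and the number $\varepsilon _{0}$ given by the proof is very
small.

\bigskip

\end{document}
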